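# Well-Posedness and Propagation of Chaos for Polarized Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarized consensus-based optimization is a derivative-free particle method for finding several minimizers at once. Each particle moves toward a softmax average of its neighbors, with noise proportional to its distance from that average. For the Gaussian kernel, it has been open whether the mean-field equation of the method is well-posed and whether it describes the particles. We answer both questions affirmatively in dimension $d\ge2$, for smooth objectives of superquadratic growth at all parameter values, and for objectives of quadratic growth at low temperature. The initial law may be compactly supported, Gaussian, or any law with enough moments and no gaps in its tails. The particles converge at the optimal rate $N^{-1/2}$ on every bounded time interval in the superquadratic case. In the quadratic case, they converge at this rate up to a time logarithmic in the inverse temperature, and at an algebraic rate afterward. We also show that, unlike for the standard method, moment assumptions alone do not yield any algebraic rate.

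## 1 Introduction

Consensus-based optimization (CBO) minimizes a nonconvex function using only its values (Pinnau et al., 2017), and it has been used to train machine learning models without gradients (Carrillo et al., 2021). Much of its appeal comes from its theory. With many particles, the algorithm is described by a nonlinear Fokker–Planck equation, and convergence to the global minimizer can be proved for that equation (Carrillo et al., 2018; Fornasier et al., 2024).

Standard CBO draws all particles to one point, so it returns at most one minimizer. Bungert, Roith, and Wacker (2025) removed this restriction by giving each particle its own consensus point, computed with a localizing kernel. They derived the mean-field equation of this *polarized* method formally and left its well-posedness to future work. To our knowledge, neither uniqueness for this equation nor convergence of the particles to it has been proved for the Gaussian kernel on $\mathbb R^d$.

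The obstacle is the normalization of the average. Standard CBO has one normalizing constant, which a moment bound keeps away from zero. Polarized CBO has one at every location, and the consensus point of a distant particle can be exponentially sensitive to the law of the others. Light tails could offset this sensitivity, but the multiplicative noise turns Gaussian tails into log-normal ones. Our proof uses the noise in a second way: whenever it carries mass far out, it also places mass at the locations to which distant particles assign the most weight.

### 1.1 Main Contributions

- **(C1) Existence.** The consensus map grows at most linearly, and the mean-field equation has a global solution at all parameter values; see Section 3.1.
- **(C2) Uniqueness and stability.** For sufficiently confining objectives and initial laws without gaps in their tails, the solution is unique and depends Hölder continuously on the initial law; see Section 3.2.
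- **(C3) Propagation of chaos.** Under the same hypotheses, the empirical measure and individual trajectories converge at rate $N^{-\gamma}$. The exponent equals the optimal value $1/2$ for superquadratic objectives; see Section 3.3.
- **(C4) A lower bound.** There is an initial law with exponential tails for which the error decays more slowly than every power of $N$, even for $V(x)=|x|^2$; see Section 3.4.

### 1.2 Related Work

**Mean-field limits of consensus methods.** For standard CBO, Carrillo et al. (2018) proved well-posedness, and Huang and Qiu (2022) obtained the mean-field limit by compactness. Gerber et al. (2023) proved the rate $N^{-1/2}$ under moment assumptions, and Koß et al. (2024) treated a wider family of methods. These works use a consensus point shared by all particles. Fornasier and Sun (2025) study a modified equation for objectives with several minimizers, and Bouillon et al. (2025) propose a localized sampler.

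**Stability of softmax averages.** The polarized consensus map is an attention map with a bias on the keys. Castin et al. (2025) prove well-posedness of attention dynamics for compactly supported data. Cole et al. (2026) show that attention grows linearly on sub-Gaussian measures by viewing it as the gradient of a convex function of quadratic growth. We use their argument in Proposition 3.1. Their stability bounds require sub-Gaussian tails, which our dynamics do not preserve. The preprint arXiv:2612.16942 proves well-posedness and propagation of chaos for normalized Gaussian attention with noncompact laws. Its limit equation is a deterministic transport equation, whereas ours has a degenerate diffusion coefficient that depends on the law.

**Tools from parabolic equations.** Our lower bound on local mass uses a moving barrier of the kind used by Krylov and Safonov (1980). Our derivative bounds combine Bernstein's method with Oleinik's estimates for degenerate equations (Stroock and Varadhan, 1979, Section 3.2). Cancelling a kernel denominator against the law of the query is a classical idea in nonparametric regression (Stone, 1977).

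### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $B(y,r)$ for a closed ball, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For a measure $\mu$, let $\mu(\phi)=\int\phi\,d\mu$ and $M_r(\mu)=\int|x|^r d\mu$. The 1-Wasserstein distance is $\mathsf W_1$. For $\phi\in C^2(\mathbb R^d)$, set
$$[\phi](x)=|\phi(x)|+|\nabla\phi(x)|+|\nabla^2\phi(x)|.$$
Errors are measured on the class $\mathcal F=\{\phi\in C^2:[\phi](x)\le e^{-|x|}\text{ for all }x\}$. It contains a positive multiple of every compactly supported $C^2$ function.

## 2 Background

### 2.1 Polarized Consensus-Based Optimization

Fix $d\ge2$, an objective $V:\mathbb R^d\to\mathbb R$, an inverse temperature $\beta>0$, a bandwidth $\kappa>0$, and a noise level $\sigma>0$. The *consensus map* of a probability measure $\mu$ and the associated drift are
$$m_\mu(x)=\frac{\int y\,e^{-|x-y|^2/(2\kappa^2)-\beta V(y)}\,\mu(dy)}{\int e^{-|x-y|^2/(2\kappa^2)-\beta V(y)}\,\mu(dy)},\qquad b_\mu(x)=m_\mu(x)-x.$$
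The algorithm draws $X^1_0,\dots,X^N_0$ independently from $\rho_0$ and runs
$$dX^i_t=b_{\rho^N_t}(X^i_t)\,dt+\sigma|b_{\rho^N_t}(X^i_t)|\,dW^i_t,\qquad \rho^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\tag{2.1}$$
with independent Brownian motions $W^i$. For $V\in C^1$, the coefficients are locally Lipschitz and bounded by a multiple of $\max_j|X^j|$. Hence (2.1) has a unique global solution. Its formal limit is
$$d\bar X_t=b_{\rho_t}(\bar X_t)\,dt+\sigma|b_{\rho_t}(\bar X_t)|\,dW_t,\qquad \rho_t=\operatorname{Law}(\bar X_t),\tag{2.2}$$
with Fokker–Planck equation
$$\partial_t\rho=-\operatorname{div}(b_\rho\,\rho)+\tfrac{\sigma^2}{2}\Delta(|b_\rho|^2\rho).\tag{2.3}$$

### 2.2 Objectives and Initial Laws

**Assumption (V).** The objective is $C^2$. For some $p\ge2$, $k\ge1$, and $c_1,c_2>0$,
$$c_1|x|^p-c_2\le V(x)\le c_2(1+|x|^p),\qquad |\nabla V(x)|+|\nabla^2V(x)|\le c_2(1+|x|)^k.$$

We define the *confinement strength*
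$$\Lambda=\beta\kappa^2\liminf_{|x|\to\infty}V(x)/|x|^2\in(0,\infty].$$
It is infinite when $p>2$. The Himmelblau function, which has four global minimizers, satisfies (V) with $p=4$. The Rastrigin function satisfies it with $p=2$. Any $C^2$ objective can be modified outside a given ball to satisfy (V) with $p=4$.

**Assumption (I).** We have $M_{2p}(\rho_0)<\infty$. For some $K_0\ge1$ and $q,c_3>0$,
$$\rho_0\big(B(y,\epsilon|y|)\big)\ge c_3\,\epsilon^q\,\rho_0\big(|x|\ge K_0|y|\big)$$
for all sufficiently large $|y|$ and all $\epsilon\in(0,1]$.

Every compactly supported law satisfies (I), since the right side vanishes. So does every nondegenerate Gaussian, with $q=d$ and $K_0$ large. The same holds for densities comparable to $(1+|x|)^{-d-s}$ with $s>2p$.

A *solution* is a weakly continuous curve $(\rho_t)_{t\ge0}$, with $M_p(\rho_t)$ locally bounded, that satisfies (2.2). Given such a curve, the stochastic equation has locally Lipschitz coefficients of linear growth by Proposition 3.1. It therefore determines $\bar X$ pathwise.

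**Remark 2.1.** A weakly continuous, probability-valued distributional solution of a Fokker–Planck equation whose coefficients are integrable against it is the marginal flow of a solution of the martingale problem (Trevisan, 2016, Theorem 2.5). Our results therefore also apply to such solutions of (2.3) with locally bounded $p$-th moments.

## 3 Main Results

We call a constant *structural* if it depends only on $d,\sigma,k,q,K_0$.

### 3.1 The Consensus Map Grows Linearly

**Proposition 3.1.** *Assume (V).*

*(a) There is $C$ such that $|m_\mu(x)|\le C(1+|x|+M_p(\mu)^{1/p})$ for all $\mu$ and $x$.*

*(b) Let $M>0$ and $0<\Theta<\Lambda+\frac12$. Uniformly over $\mu$ with $M_p(\mu)\le M$,*
$$|m_\mu(x)|\le |x|/\Theta+C,\qquad |\nabla^jm_\mu(x)|\le C_j(1+|x|)^{j+1}\quad(j\ge1).$$

When $\Lambda>1/2$, part (b) says that distant particles are pulled inward. Their noise is then nondegenerate, whatever the positions of the other particles. Part (a) leads to existence.

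**Theorem 3.2.** *Assume (V). Every $\rho_0$ with $M_p(\rho_0)<\infty$ is the initial value of a solution.*

The proofs are in Appendix A.1.

### 3.2 Uniqueness and Stability

**Theorem 3.3.** *Assume (V) and (I). There is a structural constant $C_*$ such that, if $\log\Lambda\ge C_*$, then there is exactly one solution $\rho$ starting from $\rho_0$. For $T>0$, define*
$$\gamma=\tfrac12\cdot4^{-\lfloor C_*T/\log\Lambda\rfloor}.\tag{3.1}$$
*Every solution $\rho'$, from any initial law, satisfies*
$$\sup_{t\le T}\ \sup_{\phi\in\mathcal F}|\rho_t(\phi)-\rho'_t(\phi)|\le C\,\mathsf W_1(\rho_0,\rho_0')^{2\gamma},$$
*where $C$ depends on $\rho'$ only through an upper bound on $M_p(\rho_0')$.*

If $p>2$, the condition on $\Lambda$ holds for all $\beta,\kappa,\sigma$. In that case $\gamma=1/2$ for every $T$, so the estimate is Lipschitz. If $p=2$, uniqueness holds for all times once $\beta$ exceeds a threshold that does not depend on $T$.

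The proof, in Appendix A.2, has three steps. First, the backward Kolmogorov equation propagates $C^2$ bounds with a loss that is only polynomial in $|x|$. Second, the mass beyond radius $R$ is at most a power of $R$ times the mass near each point that distant particles weight most heavily. This reduces the exponential sensitivity of $m_\mu$ to a polynomial one. Third, particles at radius $R$ respond mainly to errors at radius $O(R/\Lambda)$. A weight of the form $e^{-A\log^2|x|}$ converts this inward shift into a gain that absorbs both polynomial losses.

### 3.3 Propagation of Chaos

Define the error of the particle approximation by
$$\mathcal E_N(T)=\sup_{t\le T}\ \sup_{\phi\in\mathcal F}\big\|\rho^N_t(\phi)-\rho_t(\phi)\big\|_2 .$$
Let $\bar X^i$ solve (2.2) with the initial point and Brownian motion of $X^i$. The processes $\bar X^i$ are independent.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, for every $T$ there is $C$ such that*
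$$\mathcal E_N(T)\le CN^{-\gamma}\qquad\text{for all }N,$$
*with $\gamma$ as in (3.1). Moreover, the random variables $N^\gamma\sup_{t\le T}|X^1_t-\bar X^1_t|$ are bounded in probability.*

The exponent $1/2$ cannot be improved: unless $\rho_0$ is a point mass, the error is of order $N^{-1/2}$ at time zero. For $p=2$, we obtain this exponent whenever $T<(\log\Lambda)/C_*$. We do not claim that (3.1) is sharp at later times.

An empirical measure always has gaps, so the second step above cannot hold for it exactly. We prove that step as a pathwise inequality for a single particle, with a centered remainder. The remainders of different particles are uncorrelated, although the particles interact.

### 3.4 Moment Conditions Alone Do Not Give an Algebraic Rate

For standard CBO, finitely many moments of $\rho_0$ suffice for the rate $N^{-1/2}$ (Gerber et al., 2023). The polarized method behaves differently.

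**Theorem 3.5.** *Let $V(x)=|x|^2$, $\kappa=1$, and $\beta>1/2$. There are a law $\rho_0$ with $\int e^{|x|}d\rho_0<\infty$ and a constant $C$ such that, for every solution starting from $\rho_0$ and every $T>0$,*
$$\mathcal E_N(T)\ge e^{-C\sqrt{\log N}}\qquad\text{for infinitely many }N.$$

Thus the tail condition in (I) cannot be dropped from Theorem 3.4. In the example, an atom too light to be sampled controls the mean-field drift of a much heavier atom. The proof is in Appendix A.3.

## 4 Conclusion

We proved that polarized CBO with the Gaussian kernel has a well-posed mean-field limit, with a quantitative particle approximation, for confining objectives and the usual initializations. Several cases remain open. We have not proved uniqueness for bounded objectives, for quadratic growth at high temperature, or for initial laws that violate (I). The argument also needs a $C^2$ objective, $d\ge2$, and noise that is nondegenerate at large distances. It does not cover componentwise noise or the polarized and localized samplers.

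## References

- Bouillon, A., Bodard, A., Patrinos, P., Nuyens, D., and Samaey, G. (2025). A localized consensus-based sampling algorithm. arXiv:2505.24861.
- Bungert, L., Roith, T., and Wacker, P. (2025). Polarized consensus-based dynamics for optimization and sampling. *Math. Program.* arXiv:2211.05238.
- Carrillo, J. A., Choi, Y.-P., Totzeck, C., and Tse, O. (2018). An analytical framework for consensus-based global optimization method. *Math. Models Methods Appl. Sci.*, 28.
- Carrillo, J. A., Jin, S., Li, L., and Zhu, Y. (2021). A consensus-based global optimization method for high dimensional machine learning problems. *ESAIM: COCV*, 27.
- Castin, V., Ablin, P., Carrillo, J. A., and Peyré, G. (2025). A unified perspective on the dynamics of deep transformers. arXiv:2501.18322.
- Cole, F., Nelsen, N. H., and Furuya, T. (2026). Stability of measure-to-measure transformers on sub-Gaussian data. arXiv:2610.07717.
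- Fornasier, M., Klock, T., and Riedl, K. (2024). Consensus-based optimization methods converge globally. *SIAM J. Optim.*, 34.
- Fornasier, M. and Sun, L. (2025). A PDE framework of consensus-based optimization for objectives with multiple global minimizers. *Comm. Partial Differential Equations*.
- Gerber, N. J., Hoffmann, F., and Vaes, U. (2023). Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373.
- Huang, H. and Qiu, J. (2022). On the mean-field limit for the consensus-based optimization. *Math. Methods Appl. Sci.*, 45.
- Koß, M., Weissmann, S., and Zech, J. (2024). On the mean field limit of consensus based methods. arXiv:2409.03518.
- Krylov, N. V. and Safonov, M. V. (1980). A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.*, 44.
- Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.
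- Pinnau, R., Totzeck, C., Tse, O., and Martin, S. (2017). A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.*, 27.
- *Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits* (2026). arXiv:2612.16942.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5.
- Stroock, D. W. and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes*. Springer.
- Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.*, 1464.
- Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 21.

# Supplementary Materials

## A Proofs

Replace $x$ by $x/\kappa$ and $V$ by $\beta V(\kappa\,\cdot)$. This preserves $\Lambda$ and the structural constants, so we take $\beta=\kappa=1$. Rescaled test functions still decay exponentially, which is all that the upper bounds use. Put
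$$U(y)=V(y)+\tfrac12|y|^2,\qquad Z_\mu(x)=\int e^{x\cdot y-U(y)}\mu(dy),\qquad\text{so that}\quad m_\mu=\nabla\log Z_\mu .$$
For a drift $b$, write $a=\sigma^2|b|^2/2$ and $L=b\cdot\nabla+a\Delta$. Constants $C,c>0$ may depend on the data and on $T$, but never on $N$ or the test function.

### A.1 Proofs for Section 3.1: The Consensus Map Grows Linearly

*Proof of Proposition 3.1.* Let $\mu_x$ have density $e^{x\cdot y-U(y)}/Z_\mu(x)$ with respect to $\mu$. Its mean is $m=m_\mu(x)$. Nonnegativity of relative entropy and Jensen's inequality give
$$\int(x\cdot y-U)\,d\mu_x\ \ge\ \log Z_\mu(x)\ \ge\ \int(x\cdot y-U)\,d\mu.\tag{A.1}$$
Let $S=1+|x|+M_p(\mu)^{1/p}$. By (V) and (A.1), $c|m|^p\le S|m|+CS^p$. Since $p\ge2$ and $S\ge1$, this implies $|m|\le CS$, which is (a).

For (b), we follow the convexity argument of Cole et al. (2026). We have $U(y)\ge\Theta|y|^2-C$. Together with (A.1), this shows that the convex function $f=\log Z_\mu$ satisfies
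$$-C(1+|x|)\le f(x)\le |x|^2/(4\Theta)+C.$$
For a unit vector $e$ and $h=1+|x|$,
$$h\,e\cdot m_\mu(x)\le f(x+he)-f(x)\le h^2/\Theta+Ch.$$
This proves the first bound. The middle expression equals $\log\int e^{h\,e\cdot y}d\mu_x$. By Markov's inequality, $\mu_x(e\cdot y\ge Ch+s)\le \exp(-s)$ for $s\ge0$, so $M_j(\mu_x)\le C_jh^j$. The entries of $\nabla^jm_\mu$ are cumulants of $\mu_x$ of order $j+1$, and the second bound follows. ∎

*Proof of Theorem 3.2.* It suffices to construct a solution on $[0,1]$ and concatenate. Let $C'$ be the constant in (B.1) for $r=p$. Consider the curves starting from $\rho_0$ that satisfy
$$1+M_p(\mu_t)\le(1+M_p(\rho_0))e^{2C't},\qquad \mathsf W_1(\mu_s,\mu_t)\le C''|t-s|^{1/2}.$$
They form a convex set, which is compact for uniform $\mathsf W_1$ convergence because $p>1$.

Map such a curve to the marginal flow of the stochastic equation with drift $b_{\mu_t}$ and noise $\sigma|b_{\mu_t}|$. By (B.1) and Grönwall's inequality, the image obeys the moment bound. Linear growth then gives the time modulus if $C''$ is large.

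If curves converge uniformly in $\mathsf W_1$, their consensus maps converge locally uniformly. Indeed, for bounded $x$ the integrands are uniformly Lipschitz in $y$, and $Z_\mu(x)$ is bounded below by (A.1). The coefficients are uniformly locally Lipschitz and have uniform linear growth, so the image curves converge too. Schauder's theorem gives a fixed point. ∎

### A.2 Proofs for Sections 3.2 and 3.3: Uniqueness, Stability, and Propagation of Chaos

Fix $T$ and assume $\Lambda\ge4$. By Lemma B.1, there is $M$ such that the solutions under consideration have $p$-th moments at most $M$ on $[0,T]$, and
$$\tau_N=\inf\{t:M_p(\rho^N_t)\ge M\}\qquad\text{satisfies}\qquad \mathbb P(\tau_N\le T)\le C/N.$$
By Proposition 3.1, there is $r_0\ge3$ such that $|m_\mu(x)|\le(|x|+r_0)/4$ whenever $M_p(\mu)\le M$. Define
$$\langle x\rangle=(r_0^2+|x|^2)^{1/2},\qquad \xi(x)=\log\langle x\rangle,\qquad \omega_A(x)=e^{-A\xi(x)^2}.$$
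We write $\omega_A(R)$ for the value at radius $R$.

Call a process $dX_t=b_t\,dt+\sigma|b_t|\,dW_t$ *tame* if $b$ is progressively measurable and $|b_t+X_t|\le(|X_t|+r_0)/4$. At position $x$, such a process satisfies
$$|b|\le2\langle x\rangle,\qquad \tfrac12|x|\le|b|\le\tfrac32|x|\quad\text{if }|x|\ge r_0.\tag{A.2}$$
With $C_0=2+2\sigma^2d$, it follows that
$$|L\xi|\le C_0,\qquad \sigma^2|b|^2|\nabla\xi|^2\le C_0.\tag{A.3}$$

We prove the two theorems together. In each case we compare a curve $\mu_t$, driven by a consensus map $\tilde m_t$, with a deterministic solution $\nu_t$.

- **Stability case.** Here $\mu=\rho$ is any solution from $\rho_0$, and $\tilde m_t=m_{\rho_t}$. We take $\nu=\rho'$ and $\delta=\mathsf W_1(\rho_0,\rho'_0)$. We may assume $\delta\le1$, and we set $\tau_N=\infty$.
- **Particle case.** We modify (2.1) by replacing the consensus map with $0$ from time $\tau_N$ on. Then $\mu_t$ is the empirical measure of the modified system and $\tilde m_t$ is its consensus map. We take $\nu=\rho$ and $\delta=N^{-1/2}$.

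In both cases, the processes underlying $\mu$ are tame and have initial law $\rho_0$. The quantity to be estimated is
$$D_A(t)=\sup\big\{\|\mu_t(\phi)-\nu_t(\phi)\|_2:\ \phi\in C^2,\ [\phi]\le\omega_A\big\}.$$
It satisfies $D_A(t)\le2$ and $D_A(0)\le\delta$.

The first step shows that the dynamics do not create gaps.

**Proposition A.1.** *There are structural constants $K_1\ge e^4$ and $n_1$ with the following property. Let $t\le T$, let $|y|$ be sufficiently large, and let $R\ge K_1|y|$ and $0<\epsilon\le\frac12$. Then*
$$\mu_t(|x|\ge R)\le CR\epsilon^{-n_1}\mu_t\big(B(y,\epsilon|y|)\big)+\zeta,\qquad \|\zeta\|_2\le CR\epsilon^{-n_1}\delta.$$

*Proof.* Consider one tame process $X$ with $X_0\sim\rho_0$. Put $r=|y|\ge2r_0$, $\ell=\log(R/r)$, and $J=\mathbf 1\{|X_t-y|\le\epsilon r\}$. Let $C_1$ be the constant of Lemma B.2. Choose $\eta\in(0,\frac14]$ with $C_1\eta^2\le1/(16C_0)$. Choose $K_1$ so that $\ell\ge\log K_1$ implies
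$$\ell\ge4,\qquad e^{\eta\ell}\ge K_0,\qquad C_1\pi^2\le\ell^2/(16C_0).$$

Let $\tau$ be the first time that $|X|\ge r$, and let $E=\{|X_0|\le re^{\eta\ell},\ \tau<t\}$. On $E$ we have $r\le|X_\tau|\le re^{\eta\ell}$. Join $X_\tau$ to $y$ during $[\tau,t]$ by a path $z$ whose log-radius is affine in time and whose direction moves along a great circle at constant speed. This is where we use $d\ge2$. Then $|z|\ge r$ and
$$\int_\tau^t\frac{|\dot z|^2}{|z|^2}\,ds\le\frac{\eta^2\ell^2+\pi^2}{t-\tau}.$$
Write $P=\exp(-\ell^2/(8C_0(t-\tau)))$. Lemma B.2 gives
$$J\ge c\,\epsilon^{C_1}P+\mathcal M_1\qquad\text{on }E.$$
If $|X_t|\ge R$, then $\xi(X_t)-\xi(X_\tau)\ge(1-\eta)\ell-\log2\ge\ell/2$ on $E$. Lemma B.3 with $H=\ell/2$ therefore gives
$$\mathbf 1\{|X_t|\ge R\}\le RP+\mathcal M_2\qquad\text{on }E.$$
Off $E$, the event $|X_t|\ge R$ forces $|X_0|\ge K_0r$. Eliminating $P$, we obtain
$$\mathbf 1\{|X_t|\ge R\}\le CR\epsilon^{-C_1}(J-\mathbf 1_E\mathcal M_1)+\mathbf 1_E\mathcal M_2+\mathbf 1\{|X_0|\ge K_0r\}.$$

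To treat the last term, let $E'=\{|X_0-y|\le\epsilon r/2\}$. By (I), the variable $g=\mathbf 1\{|X_0|\ge K_0r\}-C\epsilon^{-q}\mathbf 1_{E'}$ has $\mathbb Eg\le0$ for a suitable $C$. Hence
$$\mathbf 1\{|X_0|\ge K_0r\}\le C\epsilon^{-q}\mathbf 1_{E'}+(g-\mathbb Eg).$$
Lemma B.2, applied on $E'$ from time zero with the constant path $y$, gives $\mathbf 1_{E'}\le C\epsilon^{-C_1}(J-\mathbf 1_{E'}\mathcal M_3)$.

With $n_1=q+C_1+1$, these inequalities yield
$$\mathbf 1\{|X_t|\ge R\}\le CR\epsilon^{-n_1}J+\zeta_X,\qquad\|\zeta_X\|_2\le CR\epsilon^{-n_1}.$$
Here $\zeta_X$ is a centered function of $X_0$ plus a square-integrable stochastic integral against the Brownian motion of $X$.

In the stability case, take expectations. In the particle case, average over the particles. Their remainders are uncorrelated, because the initial points and Brownian motions are independent. ∎

Now assume $\Lambda\ge4K_1$ and fix a finite $K\in[K_1,\Lambda/4]$. Then
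$$U(y)\ge4K|y|^2-C.\tag{A.4}$$
Constants $C$ may depend on $K$, but the exponents below do not.

**Proposition A.2.** *There is a structural constant $\bar n$ such that, with $A_0=\bar n/\log K$,*
$$\Big\|\int\langle x\rangle^5\omega_A(x)\,|\tilde m_t(x)-m_{\nu_t}(x)|\,\mu_t(dx)\Big\|_2\le C\big(D_A(t)+\delta\big)$$
*for $A\in[A_0,2A_0]$ and $t\le T$. Also, for every $R_0>0$,*
$$\Big\|\sup_{|x|\le R_0}|\tilde m_t(x)-m_{\nu_t}(x)|\Big\|_2\le C_{R_0}\big(D_A(t)+\delta\big).\tag{A.5}$$

*Proof.* Both random variables are bounded by constants, since $\omega_A$ decays faster than every power. The event $\{\tau_N\le t\}$ therefore contributes at most $C\delta$. On its complement, $\tilde m_t=m_{\mu_t}$ and $M_p(\mu_t)\le M$. We work there and drop the index $t$.

Define $G(x)=\int(1,y)e^{x\cdot y-U(y)}(\mu-\nu)(dy)\in\mathbb R^{1+d}$. The identity
$$m_\mu(x)-m_\nu(x)=\frac1{Z_\mu(x)}\int\big(y-m_\nu(x)\big)e^{x\cdot y-U(y)}(\mu-\nu)(dy)$$
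and linear growth give
$$|m_\mu(x)-m_\nu(x)|\le C\langle x\rangle\min\{1,|G(x)|/Z_\mu(x)\}.\tag{A.6}$$

On an axis-parallel cube $Q$ of side at most one, $\sup_Q|G|$ is at most the sum over $\alpha\in\{0,1\}^d$ of the averages of $|\partial^\alpha G|$. This follows by iterating the one-dimensional inequality. Minkowski's inequality then gives
$$\big\|\sup_Q|G|\big\|_2\le C\sup_{x\in Q}\ \max_{|\alpha|\le d+1}\|(\mu-\nu)(\psi_{x,\alpha})\|_2,\qquad \psi_{x,\alpha}(y)=y^\alpha e^{x\cdot y-U(y)}.\tag{A.7}$$
By (V),
$$[\psi_{x,\alpha}](y)\le C\langle x\rangle^2\langle y\rangle^{d+1+2k}e^{x\cdot y-U(y)}.\tag{A.8}$$
For bounded $x$, this is at most $C\omega_A(y)$, while $Z_\mu(x)\ge c$. This proves (A.5) and controls the part of the integral over any fixed ball.

Next consider a shell $\mathcal S=\{R\le|x|<2R\}$, where $R=2^jR_0$ and $R_0$ is large. Below, $n$ denotes a structural exponent that may increase from line to line. Cover $\mathcal S$ by at most $CR^{2d}$ cubes $Q$ of diameter at most $1/R$, each containing a point $x_Q\in\mathcal S$. Let $y_Q$ maximize $y\mapsto x_Q\cdot y-U(y)$, and call the maximum $S_Q$.

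We have $S_Q\ge-U(0)$, so (A.4) implies $|y_Q|\le R/K$ for large $R_0$. Also $\nabla U(y_Q)=x_Q$, so $|y_Q|\to\infty$ uniformly as $R\to\infty$. Thus Proposition A.1 applies to $y_Q$ with $\epsilon=R^{-k-1}$.

The ball $B_Q=B(y_Q,\epsilon|y_Q|)$ has radius at most $R^{-k}$. For $x\in Q$ and $y\in B_Q$, Assumption (V) gives $x\cdot y-U(y)\ge S_Q-C$. Therefore
$$Z_\mu\ge c\,e^{S_Q}\mu(B_Q)\ \text{ on }Q,\qquad \mu(\mathcal S)\le CR^n\mu(B_Q)+|\zeta_Q|,$$
where $\|\zeta_Q\|_2\le CR^n\delta$. The factor $\mu(B_Q)$ cancels, and we get
$$\int_{Q\cap\mathcal S}\min\{1,|G|/Z_\mu\}\,d\mu\le CR^ne^{-S_Q}\sup_Q|G|+|\zeta_Q|.\tag{A.9}$$
This also holds when $\mu(B_Q)=0$.

Let $x\in Q$. If $|y|\le R/K$, then $x\cdot y-U(y)-S_Q\le|x-x_Q||y|\le1$. If $|y|>R/K$, then $|x|\le3K|y|$, and (A.4) bounds the same expression by $C-K|y|^2$. In both regions, (A.8) gives
$$e^{-S_Q}[\psi_{x,\alpha}](y)\le CR^n\,\omega_A(y)/\omega_A(R/K).$$
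Combine this with (A.6), (A.7), and (A.9), and sum over the cubes. For a structural $\bar n\ge1$, the contribution of $\mathcal S$ has $L^2$ norm at most
$$CR^{\bar n}\omega_A(R)\Big(\frac{D_A}{\omega_A(R/K)}+\delta\Big).$$
Finally,
$$\omega_A(R)/\omega_A(R/K)\le CR^{-2A\log K}\le CR^{-2\bar n}.$$
The sum over the dyadic shells converges. ∎

*Proof of Theorems 3.3 and 3.4.* Let $h=1/(20C_0A_0)$. Fix $t_0\le t\le\min(T,t_0+h)$, and put $A(s)=A_0(1+(s-t_0)/h)$. Take $\phi\in C_c^\infty$ with $[\phi]\le\omega_{A(t)}$.

Let $m^{(j)}_s(x)=\chi(x/j)m_{\nu_s}(x)$, where $0\le\chi\le1$ is a smooth, compactly supported cutoff equal to one on the unit ball. By Proposition 3.1, these fields satisfy the hypotheses of Lemma B.4 uniformly in $j$. The corresponding backward solution $u$, with $u_t=\phi$, obeys
$$[u_s]\le C\langle x\rangle^4\omega_{A(s)}.$$
In particular, $[u_{t_0}]\le C\omega_{A_0/2}$.

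Apply Itô's formula to $u_s$ along the processes underlying $\mu$ and $\nu$. For generators $L,\tilde L$ associated with two tame consensus maps $m,\tilde m$,
$$|(\tilde L-L)u_s|\le C\langle x\rangle^5\omega_{A(s)}|\tilde m-m|.$$
The errors from replacing $m_{\nu_s}$ by $m_s^{(j)}$ thus tend to zero uniformly as $j\to\infty$. In the particle case there is also a martingale term. Its $L^2$ norm is at most $CN^{-1/2}$, since $\langle x\rangle|\nabla u_s|\le C$. Proposition A.2 now gives
$$\|\mu_t(\phi)-\nu_t(\phi)\|_2\le C\Big(D_{A_0/2}(t_0)+\delta+\int_{t_0}^tD_{A(s)}(s)\,ds\Big).$$
Since $\log\omega_A$ is Lipschitz, cutoff and mollification extend this bound to all $\phi\in C^2$ with $[\phi]\le\omega_{A(t)}$, at the cost of a constant factor. By Grönwall's inequality,
$$D_{2A_0}(t)\le D_{A(t)}(t)\le C\big(D_{A_0/2}(t_0)+\delta\big).\tag{A.10}$$

To iterate, take a test function with $[\phi]\le\omega_{A_0/2}$ and cut it off between radii $R\ge1$ and $R+1$. With $w=\omega_{A_0/2}(R)$, this gives $D_{A_0/2}\le Cw^{-3}D_{2A_0}+2w$. Optimizing in $R$ and using $D_{2A_0}\le2$ yields
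$$D_{A_0/2}\le CD_{2A_0}^{1/4}.\tag{A.11}$$
Alternating (A.10) and (A.11), we obtain
$$\sup_{t\le T}D_{2A_0}(t)\le C\,\delta^{\,4^{-\lfloor T/h\rfloor}},\qquad h=\frac{\log K}{20C_0\bar n}.$$

Set $C_*=\max\{40C_0\bar n,\log(4K_1)\}$. If $\Lambda<\infty$, take $K=\Lambda/4\ge\sqrt\Lambda$, so that $h\ge(\log\Lambda)/C_*$. If $\Lambda=\infty$, take $K$ so large that $h>T$. In both cases,
$$\sup_{t\le T}D_{2A_0}(t)\le C\delta^{2\gamma}.$$
An exponentially decaying weight is bounded by a multiple of $\omega_{2A_0}$. This proves the stability estimate, and $\delta=0$ gives uniqueness. It also proves the bound on $\mathcal E_N(T)$, since the modified and original particle systems agree on $[0,T]$ outside an event of probability $C/N$.

For the trajectories, we use the usual synchronous coupling (Sznitman, 1991). Stop the first modified particle and $\bar X^1$ when either leaves $B(0,R)$. By linear growth, this happens before $T$ with probability at most $C/R^2$, uniformly in $N$. On that ball, $m_{\rho_t}$ is Lipschitz and (A.5) applies. Doob's and Grönwall's inequalities bound the expected squared supremum of the stopped difference by $C_RN^{-2\gamma}$. Choosing $R$ large and applying Markov's inequality proves boundedness in probability. ∎

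### A.3 Proof of Theorem 3.5

Here $U(y)=\Theta|y|^2$ with $\Theta=\beta+\frac12>1$. Take $R_1$ large, and set $R_{j+1}=R_j^2$, $z_j=R_je_1$, and $y_j=z_j/(2\Theta)$. Let $\rho_0$ put mass $e^{-2R_j}$ at $z_j$, mass $e^{-R_j^2/(8\Theta)}$ at $y_j$, and the remaining mass at the origin. Then $\int e^{|x|}d\rho_0<\infty$.

Fix a large $j$, and set
$$R=R_j,\qquad t=R^{-5},\qquad N=\lfloor e^{\alpha R^2}\rfloor,\qquad \alpha=\min\Big\{\frac1{16\Theta},\frac{\Theta-1}2\Big\}.$$
A process whose drift and noise are bounded by $CR$ moves a distance one by time $t$ with probability at most $Ce^{-cR^3}$. This follows from the exponential martingale inequality.

**The mean-field process.** Let $\theta$ be the first time that $\bar X$ has moved a distance one. Set $\theta=0$ if $|\bar X_0|>R$. By Proposition 3.1(a), $\mathbb P(\theta<t)\le Ce^{-cR^2}$. For the same reason,
$$\rho_s(B(y_j,1))\ge\tfrac12e^{-R^2/(8\Theta)}\qquad\text{for }s\le t.$$
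For $x\in B(z_j,1)$, convexity and $Z_{\rho_s}(0)\le1$ give
$$x\cdot m_{\rho_s}(x)\ge\log Z_{\rho_s}(x)\ge\frac{R^2}{4\Theta}-\frac{R^2}{8\Theta}-CR.$$
Since $|m_{\rho_s}(x)|\le CR$, it follows that
$$e_1\cdot b_{\rho_s}(x)\ge-R+R/(8\Theta)-C.\tag{A.12}$$

**The particles.** Outside an event of probability $Ce^{-cR^2}$, every particle starts at $z_j$ or in $B(0,\sqrt R)$, and at least one starts in that ball. Set $\theta=0$ on the exceptional event. Otherwise, let $\theta$ be the first time that some particle has moved a distance one. Before $\theta$, all drifts are bounded by $2(R+1)$. A union bound again gives $\mathbb P(\theta<t)\le Ce^{-cR^2}$.

Let $s<\theta$ and $x\in B(z_j,1)$. A particle $y$ from the inner group has weight $e^{x\cdot y-U(y)}\ge e^{-CR^{3/2}}$. The particles near $z_j$ have total weight at most $Ne^{-(\Theta-1)R^2+CR}\le e^{-cR^2}$. Hence $|m_{\rho^N_s}(x)|\le\sqrt R+2$, and
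$$e_1\cdot b_{\rho_s^N}(x)\le-R+\sqrt R+3.\tag{A.13}$$

**Comparison.** Let $\phi$ be smooth, supported in $B(z_j,2)$, and equal to $x_1-R$ on $B(z_j,1)$, with $[\phi]\le C$. For $X=\bar X$ or $X=X^1$, with the corresponding $\theta$, optional stopping gives
$$\mathbb E\phi(X_t)=\mathbb E\Big[\mathbf 1\{X_0=z_j\}\int_0^{t\wedge\theta}e_1\cdot b_s\,ds\Big]+O(e^{-cR^2}).$$
In both cases, $\mathbb E[\mathbf 1\{X_0=z_j\}(t\wedge\theta)]=te^{-2R}+O(e^{-cR^2})$. By (A.12), (A.13), and exchangeability,
$$\rho_t(\phi)-\mathbb E\rho_t^N(\phi)\ge cR^{-4}e^{-2R}.$$
Since $ce^{-R}\phi\in\mathcal F$, we get $\mathcal E_N(T)\ge e^{-4R}$ for all large $j$. Finally, $R\le C\sqrt{\log N}$. ∎

## B Auxiliary Lemmas

### B.1 Moment Bounds

By Young's inequality and Proposition 3.1(a), the generator with drift $b_\mu$ satisfies
$$L|x|^r\le C\big(1+|x|^r+M_p(\mu)^{r/p}\big)\qquad\text{for each }r\ge p.\tag{B.1}$$

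**Lemma B.1.** *Assume (V). Every solution satisfies $\sup_{t\le T}M_p(\rho_t)\le C(1+M_p(\rho_0))$. If $M_{2p}(\rho_0)<\infty$, then for all sufficiently large $M$,*
$$\mathbb P\Big(\sup_{t\le T}M_p(\rho^N_t)\ge M\Big)\le C/N.$$

*Proof.* The first claim follows from (B.1), localization, and Grönwall's inequality. Since $M_p^2\le M_{2p}$, the same argument gives $\sup_{t\le T}\mathbb EM_{2p}(\rho_t^N)\le C$. Itô's formula also gives
$$M_p(\rho^N_t)\le M_p(\rho^N_0)+C\int_0^t\big(1+M_p(\rho^N_s)\big)ds+\mathcal M_t,$$
where the martingale $\mathcal M$ has quadratic variation at most $\frac CN\int_0^T(1+M_{2p}(\rho^N_s))\,ds$. By Doob's and Chebyshev's inequalities, with probability at least $1-C/N$ we have $\sup_{t\le T}|\mathcal M_t|\le1$ and $M_p(\rho_0^N)\le M_p(\rho_0)+1$. Apply Grönwall's inequality on this event. ∎

### B.2 Estimates for Tame Processes

In this subsection, $X$ is tame, $t\le T$, and $\tau$ is a stopping time. Each statement is understood on an event, determined at time $\tau$, on which its hypotheses hold. The symbol $\mathcal M$ denotes a stochastic integral over $[\tau,t]$ against the Brownian motion of $X$, set to zero off that event.

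**Lemma B.2.** *There is $C_1=C_1(d,\sigma)$ with the following property. Let $\tau\le t$ and $0<\epsilon\le\frac12$. Let $z$ be a $C^1$ path on $[\tau,t]$, determined at time $\tau$, such that $|z|\ge2r_0$ and $|X_\tau-z(\tau)|\le\epsilon|z(\tau)|/2$. Then*
$$\mathbf 1\{|X_t-z(t)|\le\epsilon|z(t)|\}\ge c\,\epsilon^{C_1}\exp\Big(-C_1\int_\tau^t\frac{|\dot z|^2}{|z|^2}ds\Big)+\mathcal M,\qquad\|\mathcal M\|_2\le C/\epsilon.$$

*Proof.* Define
$$\vartheta(s)=\min\big\{\tfrac12,\sqrt{\epsilon^2+t-s}\big\},\qquad\varrho=\vartheta|z|,\qquad v=\frac{|x-z|^2}{\varrho^2},\qquad w=(1-v)_+.$$
Where $w>0$, we have $|x|\ge r_0$, and (A.2) gives $|z|/4\le|b|\le9|z|/4$. Put $\bar a=a/\varrho^2$. In this region, $a|\nabla v|^2=4\bar av$ and
$$(\partial_s+L)v\le Y:=\frac{2(|b|+|\dot z|+|\dot\varrho|)}{\varrho}+2d\bar a.$$
The function $w^3$ is $C^2$ in $x$. By the arithmetic–geometric mean inequality,
$$(\partial_s+L)w^3\ge24\bar aw-(3Y+24\bar a)w^2\ge-\frac{(3Y+24\bar a)^2}{96\bar a}\,w^3.$$
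Since $|\dot\varrho|\le|\dot z|+|z|/(2\vartheta)$, the last fraction is at most
$$\lambda(s)=C'(d,\sigma)\big(\vartheta^{-2}+|\dot z|^2/|z|^2\big).$$
Itô's formula applied to $g_s=\exp(-\int_s^t\lambda)\,w(s,X_s)^3$ therefore gives $g_t\ge g_\tau+\mathcal M$.

The integrand of $\mathcal M$ vanishes where $w=0$, and is at most $6\sigma|b|/\varrho\le C/\epsilon$ elsewhere. The indicator in the statement is at least $g_t$. Also $w(\tau,X_\tau)\ge3/4$ and $\int_\tau^t\vartheta^{-2}ds\le4T+2\log(1/\epsilon)$. The claim follows with $C_1=2C'$. ∎

**Lemma B.3.** *Let $\tau<t$ and $H>0$. Then*
$$\mathbf 1\{\xi(X_t)-\xi(X_\tau)\ge H\}\le\exp\Big(H-\frac{H^2}{2C_0(t-\tau)}\Big)+\mathcal M,\qquad\|\mathcal M\|_2\le e^H.$$

*Proof.* Put $v=C_0(t-\tau)$. By (A.3), $\xi(X_t)-\xi(X_\tau)\le v+I$, where $I$ is a stochastic integral with quadratic variation at most $v$. Let $\mathcal Z$ be the stochastic exponential of $(H/v)I$. The indicator is at most
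$$e^{(H/v)(I+v-H)}\le e^{H-H^2/(2v)}\mathcal Z.$$
Take $\mathcal M=e^{H-H^2/(2v)}(\mathcal Z-1)$. Conditionally on the past at time $\tau$, the second moment of $\mathcal Z$ is at most $e^{H^2/v}$. This gives the bound on $\mathcal M$. ∎

### B.3 The Backward Equation

**Lemma B.4.** *Let $m_s(x)$ be compactly supported, with spatial derivatives of all orders that are continuous in $(s,x)$. Suppose that*
$$|m_s(x)|\le(|x|+r_0)/4,\qquad|\nabla^jm_s(x)|\le C\langle x\rangle^{j+1}\quad(j=1,2).$$
*Let $L$ have drift $b=m_s(x)-x$. On $[t_0,t]\subset[0,T]$, let $A(s)\in[A_0,2A_0]$ satisfy $\dot A=20C_0A_0^2$. If $\phi\in C_c^\infty$ and $[\phi]\le\omega_{A(t)}$, then the equation $(\partial_s+L)u=0$, $u_t=\phi$, has a classical solution with*
$$[u_s](x)\le C\langle x\rangle^4\omega_{A(s)}(x).$$
*The constant does not depend on the supports of $m$ and $\phi$.*

*Proof.* The operator $L$ generates the diffusion $dY=b\,ds+\sigma\sum_{i=1}^db_i\,dW^{(i)}$, where $W^{(1)},\dots,W^{(d)}$ are independent Brownian motions in $\mathbb R^d$. These coefficients are smooth, and their spatial derivatives of every positive order are bounded. By differentiability of stochastic flows (Kunita, 1990), $u_s(x)=\mathbb E[\phi(Y_t)\mid Y_s=x]$ is a classical solution with bounded spatial derivatives of all orders.

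Write $\mathcal D=\partial_s+L$. The hypotheses give $|\nabla a|\le C\sqrt a\,\langle x\rangle^2$ and $|\nabla^2a|\le C\langle x\rangle^4$. Differentiating the equation and using Young's inequality, we find
$$\begin{aligned}
\mathcal D(u^2)&=2a|\nabla u|^2,\\
\mathcal D|\nabla u|^2&\ge a|\nabla^2u|^2-C\langle x\rangle^4|\nabla u|^2,\\
\mathcal D|\nabla^2u|^2&\ge a|\nabla^3u|^2-C\langle x\rangle^4\big(|\nabla u|^2+|\nabla^2u|^2\big).
\end{aligned}$$

Set $g=\langle x\rangle^{-4}$ and $F=u^2+g|\nabla u|^2+g^2|\nabla^2u|^2$. For $j=1,2$, the bounds (A.2) give $|Lg^j|+\sqrt a\,|\nabla g^j|\le Cg^j$. Thus the cross terms satisfy
$$2a\,\nabla g^j\cdot\nabla|\nabla^ju|^2\ge-\tfrac12ag^j|\nabla^{j+1}u|^2-Cg^j|\nabla^ju|^2.$$
Adding these estimates yields
$$\mathcal DF\ge(2a-C)|\nabla u|^2+g\big(\tfrac12a-C\big)|\nabla^2u|^2.$$
We have $a\ge\sigma^2|x|^2/8$ for $|x|\ge r_0$, so the right side is nonnegative outside a fixed ball. Inside that ball, $g$ is bounded below. Hence $\mathcal DF\ge-CF$ everywhere. Since $F$ is bounded, Itô's formula gives
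$$F(s,x)\le C\,\mathbb E\big[\omega_{A(t)}(Y_t)^2\mid Y_s=x\big].$$

Finally, let $f=\omega_{A(s)}^2$. By (A.3),
$$\frac{\mathcal Df}{f}\le-2\dot A\xi^2+4C_0A\xi+8C_0A^2\xi^2\le2C_0+(10C_0A^2-2\dot A)\xi^2\le2C_0.$$
The expectation above is therefore at most $e^{2C_0T}\omega_{A(s)}(x)^2$. Since $[u_s]\le3\langle x\rangle^4\sqrt F$, the result follows. ∎
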